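# The smallest localization tolerance under the linear subspace model on a pixel grid

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear subspace model, an image contains unknown objects from an $M$-dimensional space of functions on a cube of side $B$, and each center must be located within a cube of side $\delta$. Eldar et al. posed the problem of choosing the basis so as to minimize $\delta$. We study this problem when images and centers lie on a $d$-dimensional pixel grid and the guarantees must hold for all objects in the subspace. For integer $\delta\le B$, and under their assumption that centers are more than $B+3\delta/2$ apart, tolerance $\delta$ is attainable by some basis and some procedure if and only if
$$M\le \tfrac12B^{d-1}(B+\delta).$$
Above this threshold, every procedure fails even without noise. Up to it, an explicit basis and a greedy algorithm succeed in Gaussian noise once the objects are strong enough, and almost every basis succeeds without noise. For any other separation of at least $2\delta$, we find the threshold to within an additive $2^{d-1}$. For the projection score of Eldar et al., we solve the design problem exactly in one dimension. We also show that, for fixed $\delta$ and large $B$, this score can handle only a fraction $M/B^d$ that is exponentially small in $d$.

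## 1 Introduction

A detector that allows many object shapes has difficulty telling where an object is, since a shifted copy of one allowed shape may be another allowed shape. In crowded images, such as the micrographs of cryo-electron microscopy (cryo-EM), fragments of several neighboring objects may also combine into an allowed shape. We ask how rich the family of shapes can be before localization becomes impossible.

Multiple testing of peaks, with guarantees on both error rate and power, was developed in [1, 2]. There, a detection is correct if it falls anywhere in the support of an object. Eldar et al. [3] introduced the linear subspace model and required each detection to fall in a cube of side $\delta$ around a center. Their algorithm greedily picks peaks of the energy of the data projected on the subspace. It asymptotically controls the family-wise error rate (FWER) or the false discovery rate (FDR), with power tending to one. These guarantees assume a separation of more than $B+3\delta/2$, and a *localization property* that links $\delta$ to the basis. The paper closes with the problem of designing bases for which $\delta$ is smallest.

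More recently, Mor Waknin and Shkolnisky [4] treated rotated copies of known templates and reduced the required signal energy to order $\log L$, where $L$ is the side of the image. They keep the separation and the localization property as hypotheses, and give a sufficient condition for the latter in terms of the templates. To our knowledge, the best trade-off between $M$ and $\delta$ has not been determined.

Related questions arise in sparse recovery. Dimension counting gives necessary conditions for uniqueness in a union of subspaces [5], and sharp thresholds are known for operator identification [6] and blind deconvolution [7]. Our setting is a structured case of convolutional sparse coding. The coherence-based theory of that model [8] allows $O(\sqrt B)$ active coefficients near a patch of $B$ samples, whereas counting leaves room for order $B$. The requirement that fragments of adjacent objects should not form an object is a linear analogue of comma-freeness [9].

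In this paper, we show that the dimension count is attained. The difficulty is that all objects use the same basis, and that two competing explanations of an image may interlock over an arbitrarily large region. Our construction multiplies a Vandermonde matrix by a centrally symmetric window whose values lie on widely separated scales. Wherever two shifted windows overlap, one of them then dominates, and by symmetry each dominates on half of the overlap, up to one pixel. Every object thus dominates on enough pixels to determine its coefficients. This yields a form of block diagonal dominance [10] that is uniform in the size of the image.

Our contribution is four-fold. First, we prove a lower bound for all bases and procedures. Second, we match it by an explicit basis and a greedy algorithm, exactly under the separation of [3]. Third, we show that without noise the same threshold holds for almost every basis, and that a separation of about $(2M)^{1/d}$ then suffices, even if the objects overlap. Fourth, we bound what basis design can achieve for the score of [3]. These last bounds coincide for $d=1$. For $d\ge2$ and small $\delta$, a gap remains.

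## 2 Theory

### 2.1 Problem setup

The design problem requires a limit on resolution. In the continuum, any basis can be shrunk into a cube of side $\delta/2$, after which the localization property is immediate. We therefore work on the pixel grid, as do the experiments and the computation of $\delta$ in [3].

Write $|t|=\|t\|_\infty$ and $T_sf=f(\cdot-s)$. The Euclidean norm is $\|\cdot\|$, and $\|f\|_E$ is the norm of $f$ restricted to $E$. Let $Q=\{0,\dots,B-1\}^d$. A *basis* is a matrix $\Psi\in\mathbb R^{Q\times M}$ of rank $M$. Its columns $\psi_j$ are extended by zero to $\mathbb Z^d$, and their span is $\mathcal V$. The model depends only on $\mathcal V$, so we do not require orthonormality.

We observe
$$y=x+z,\qquad x=\sum_{i=1}^Nx_i,\qquad 0\ne x_i\in T_{\tau_i}\mathcal V,$$
on $\Omega_L=\{0,\dots,L-1\}^d$. Here $z$ is noise, $\tau_i\in\mathbb Z^d$, and $Q+\tau_i\subset\Omega_L$. We call $\tau_i$ the center of $x_i$; it differs from the geometric center by a fixed vector. The centers are *$D$-separated*, that is, $|\tau_i-\tau_j|\ge D$ for $i\neq j$. The list of pairs $(\tau_i,x_i)$, which may be empty, is a *configuration*, and $a_L=\min_i\|x_i\|$. In noiseless statements $L$ is arbitrary, so configurations may be placed anywhere in $\mathbb Z^d$.

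A *procedure* reports a finite subset of $\mathbb R^d$. A reported point is false if it lies in none of the *target cubes*
$$C(\tau_i,\delta)=\{t:|t-\tau_i|<\delta/2\}.$$
As in [3], the FWER is the probability of reporting a false point. The FDR is the expected fraction of false points among those reported, with $0/0=0$. The power is the expected fraction of target cubes that contain a reported point.

The parameters $B,D,\delta$ are positive integers. Unless stated otherwise, $\delta\le B$ and $2\delta\le D$. The separation assumed in [3] is
$$D_\delta=B+\lfloor3\delta/2\rfloor+1.$$
Our threshold is
$$\mu=\tfrac12\min\{B,D\}^{d-1}\min\{B+\delta,D\},\tag{1}$$
which equals $\frac12B^{d-1}(B+\delta)$ when $D=D_\delta$. We also set
$$b=\min\{B,D\},\qquad g=\min\{\delta,D-b\},\qquad n=\max\{g,1\}.$$
Then $\mu=\frac12b^{d-1}(b+g)$, $D\ge b+g$, $g\le b$ and $n\le\delta$. In the main case $D=D_\delta$, we simply have $b=B$ and $g=n=\delta$.

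### 2.2 Algorithm's outline

Let $Q_b=\{0,\dots,b-1\}^d$. The algorithm uses bases of the following kind.

**Definition 2.1 (Dominance).** A basis supported in $Q_b$ is *$H$-dominant* if $\|\Psi c\|\le\|c\|$ for all $c$, and
$$\|c\|\le\tfrac12\max_{s\in\mathcal S}\|c_s\|+H\Big\|\Psi c-\sum_{s\in\mathcal S}T_s\Psi c_s\Big\|_{Q_b}\tag{2}$$
for every finite $D$-separated set $\mathcal S\subset\{s\in\mathbb Z^d:|s|\ge n\}$ and all $c,c_s\in\mathbb R^M$. An empty maximum is zero.

Extend $y$ by zero outside $\Omega_L$, and let $Q_b^+=\{1-n,\dots,b+n-2\}^d$ be $Q_b$ padded by $n-1$ pixels. Given an $H$-dominant basis and a noise bound $\zeta$, proceed as follows.

1. For each $t\in\mathbb Z^d$ with $Q+t\subset\Omega_L$, let $c(t)$ minimize $\|y-T_t\Psi c\|_{Q_b^++t}$ over $c$, and let $r(t)$ be the minimum.
2. Call $t$ a *candidate* if $r(t)\le\zeta$ and $\|c(t)\|>8H\zeta$.
3. Choose an unerased candidate $t$ with the largest $\|c(t)\|$, or stop if there is none. Let $\mathcal N$ consist of all candidates $t'$, erased or not, with $|t'-t|<n$. Report the midpoint $\hat\tau$ of the smallest axis-parallel box containing $\mathcal N$.
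4. Erase all $t'$ with $|t'-\hat\tau|\le b-1+(n-1)/2$, and return to step 3.

Step 1 requires $M$ correlations and one moving sum of $y^2$. Step 2 discards windows that the subspace does not explain. A window composed of fragments of true objects may survive this test. By (2), however, its coefficient norm is at most about half that of one of these objects, so it is erased before it can be chosen.

### 2.3 Theoretical guarantees

We start with the lower bound.

**Theorem 2.2.** *Let $M>\mu$ and fix any basis. There is $A>0$ such that, for all large $L$ and all $a>0$, there are configurations $\mathcal X,\mathcal X'$ with the following properties. They have the same clean image, all their objects have norm at least $a$, and $\mathcal X$ has at least $AL^d$ objects. For every noise law, every procedure satisfies*
$$\mathrm{Power}(\mathcal X)\le\mathrm{FWER}(\mathcal X'),\qquad \mathrm{Power}(\mathcal X)\le\mathrm{FDR}(\mathcal X)+\mathrm{FDR}(\mathcal X').$$

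*Proof.* See Appendix B. ∎

Thus, above the threshold, power tending to one is incompatible with FWER control at any level below $1$, and with FDR control at any level below $1/2$. No signal strength helps.

For the converse we use the condition
$$\big(M\le\mu\ \text{ and }\ D>B+\delta\big)\qquad\text{or}\qquad M\le\mu-2^{d-1}.\tag{3}$$
When $D=D_\delta$, this is just $M\le\mu$.

**Theorem 2.3.**

*(a) Let the basis be $H$-dominant. Let $z$ be centered Gaussian, and suppose that its covariance matrix on every cube of side $3B$ has norm at most $\sigma^2$. For $0<\alpha<1$, set*
$$\zeta=\sigma\Big((3B)^{d/2}+\sqrt{2\log(L^d/\alpha)}\Big).$$
*If $a_L>9H\zeta$, then with probability at least $1-\alpha$ the algorithm reports exactly one point in each target cube and no other point.*

*(b) Under (3), there is an explicit $H$-dominant basis, with $H$ independent of $L$.*

*(c) For $0<\eta<1$, there are $B_0$ and $H_0$, depending only on $d$ and $\eta$, such that an $H_0$-dominant basis exists whenever $b\ge B_0$ and $M\le(1-\eta)\mu$.*

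*Proof.* See Appendix C. ∎

Every stationary Gaussian process satisfies the noise condition for some $\sigma$. Under the assumption $a_L^2/L^d\to\infty$ of [3], we may take $\alpha=1/L$, so the power tends to one and both error rates tend to zero. Hence, under the separation of [3], the smallest integer tolerance over all bases and procedures is exactly
$$\delta_{\min}=\max\big\{1,\ \lceil2M/B^{d-1}\rceil-B\big\}.$$
By part (c), a fixed fraction below the threshold, a signal-to-noise ratio $a_L^2/(\sigma^2B^d)$ depending only on $d$ and $\eta$ suffices as long as $\log(L^d/\alpha)\le B^d$.

In applications the basis is often dictated by the data. Without noise, the threshold is the same for almost every basis.

**Theorem 2.4.** *Assume (3). For Lebesgue-almost every $\Psi\in\mathbb R^{Q\times M}$, there is a procedure that, on every noiseless image of any size, reports exactly one point in each target cube and no other point.*

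*Proof.* See Appendix D. ∎

When $D<B$, the bases of Theorem 2.3 avoid overlaps by using a smaller support, but the objects in Theorem 2.4 do overlap. For $2\le D\le B$, exact noiseless recovery of the centers is therefore possible for almost every basis if $D^d\ge2M+2^d$, and for no basis if $D^d<2M$. Neither condition involves $B$.

We now turn to the score of [3], namely $S^x(t)=\|\Pi_tx\|^2$, where $\Pi_t$ is the orthogonal projection on $T_t\mathcal V$.

**Definition 2.5.** A basis is *$\delta$-localizing* if there is $\rho>0$ such that
$$S^x(t)\le(1-\rho)\max\{\|x_i\|^2:|\tau_i-t|<B\}$$
for every $D_\delta$-separated configuration and every pixel $t$ outside its target cubes.

This is equivalent to requiring the localization property [3, Definition 2.1] for all configurations on the grid (Claim E.1).

**Theorem 2.6.** *Let $1\le\delta\le2B$, and set*
$$\nu=\tfrac12B^{d-1}\big(B+\lceil\delta/2\rceil\big),\qquad\beta=\lfloor B/2+3\delta/4\rfloor.$$
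*If $M>\nu$, no basis is $\delta$-localizing. If $M\le\min\{\nu,\beta^d\}$, some basis is $\delta$-localizing. In particular, for $d=1$ and $M\le B$, the smallest integer $\delta$ that admits a $\delta$-localizing basis is $\max\{1,4M-2B-1\}$.*

*Proof.* See Appendix E. ∎

The two bounds differ by a factor of at most $2^{d-1}$, up to rounding. For $d=2$ and large $B$, they coincide when $\delta\ge0.36B$. An exponential loss in $d$ is unavoidable, even if the projection is replaced by any bank of filters on the same window.

**Theorem 2.7.** *Let $B\le D\le2B$. Let $\lambda_1,\dots,\lambda_p$ be any filters supported in $Q$, and consider the score $\sum_j\langle x,T_t\lambda_j\rangle^2$. Suppose that, for every nonempty configuration, its maximum over $t\in\mathbb Z^d$ is positive and is attained at a center. Then*
$$M\le\big(BD-\lfloor D^2/4\rfloor\big)^{d/2}.$$
*In particular, if $D_\delta\le2B$, every $\delta$-localizing basis obeys this bound with $D=D_\delta$.*

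*Proof.* See Appendix F. ∎

Fix $\delta$ and let $B\to\infty$. The largest ratio $M/B^d$ of a $\delta$-localizing basis is then asymptotically between $2^{-d}$ and $\min\{1/2,(3/4)^{d/2}\}$. The algorithm of Section 2.2 attains $1/2$ in every dimension.

## 3 Numerical examples

The experiments of [3] use $d=2$, $B=64$, $\delta=10$ and at most $50$ basis functions. The table evaluates our formulas for the largest possible $M$ at this object size, with $D=D_\delta$.

| $\delta$ | Best procedure | With a $\delta$-localizing basis |
|---|---|---|
| 1 | 2080 | between 1024 and 2080 |
| 10 | 2368 | between 1521 and 2208 |
| 24 | 2816 | 2432 |
| 64 | 4096 | 3072 |

For $\delta=10$, the separation assumed in [3] is $80$ pixels. By Theorem 2.4, almost every basis of $50$ functions determines the centers exactly from a noiseless image at separation $11$. By Theorem 2.2, no basis does so at separation $9$. The first of these statements does not certify any particular basis, such as the Fourier–Bessel basis.

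## 4 Discussion and future research

On a pixel grid, and under the separation of [3], dimension counting gives the exact limit of localization. A greedy algorithm with a goodness-of-fit test attains this limit, while peak picking on a sum of squares falls far short of it in high dimension.

Our constructions show what is possible, but their constants are impractical. The proof gives $H_0=\exp(O_d(\eta^{-1}\log(2/\eta)))$, and we have no bound uniform in $B$ on the margin $\rho$ in Theorem 2.6. It would be useful to know the signal-to-noise ratio needed near the threshold, especially for typical bases. For planar images, it remains open whether the projection score can exceed $M=(1/4+o(1))B^2$ at fixed $\delta$. Finally, our bases are not steerable, and the threshold under rotation invariance is the natural next question for cryo-EM.

## Appendix A. Auxiliary claims

Let $K$ be a cube of pixels, and let $q\mapsto q^*$ be the reflection in its midpoint. A function $\phi$ on $K$ is *symmetric* if $\phi(q^*)=\phi(q)$. It is *strictly symmetric* if, in addition, $\phi(q')=\phi(q)$ only for $q'\in\{q,q^*\}$.

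**Claim A.1 (Overlaps split evenly).** *Let $\phi$ be symmetric, $s\ne0$, and $O=K\cap(K+s)$. Let $e_s$ be the number of $q\in O$ with $\phi(q)=\phi(q-s)$. Then exactly $(\#O+e_s)/2$ pixels $q\in O$ satisfy $\phi(q)\ge\phi(q-s)$. If $\phi$ is strictly symmetric, then $e_s\le1$.*

*Proof.* The map $q\mapsto q^*+s=(q-s)^*$ is an involution of $O$. It reverses the sign of $\phi(q)-\phi(q-s)$, so positive and negative values are equally frequent. Under strict symmetry, a tie requires $q-s=q^*$, which has at most one solution. ∎

A *neighbor set* is a $D$-separated, possibly empty, subset of $\{s\in\mathbb Z^d:n\le|s|<b\}$. Put $O_s=Q_b\cap(Q_b+s)$.

**Claim A.2 (Total overlap).** *Every neighbor set satisfies $\#\mathcal S\le2^d$ and*
$$\sum_{s\in\mathcal S}\#O_s\le b^{d-1}(b-g).$$
*If $D>B+\delta$, then also $\sum_{s\in\mathcal S}(\#O_s+1)\le b^{d-1}(b-g)+1$.*

*Proof.* Two points of $\mathcal S$ in the same closed orthant would be at distance less than $b\le D$. Hence $\#\mathcal S\le2^d$. We may assume that $\mathcal S$ is nonempty.

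Suppose that $0\le h<b$, that $\mathcal S$ is $(b+h)$-separated, and that $|s|\ge h$ on $\mathcal S$. We show that
$$\sum_{s\in\mathcal S}\#O_s\le b^{d-1}(b-h).\tag{4}$$
The sides of $O_s$ contain $o_i=b-|s_i|$ pixels. Let $R_s\subset[0,b-h]^d$ be the box whose $i$th side has length $\min\{o_i,b-h\}$, starting at $0$ if $s_i\le0$ and ending at $b-h$ otherwise.

For distinct $s,s'\in\mathcal S$, some coordinate has $|s_i-s_i'|\ge b+h$. Since $|s_i|,|s_i'|<b$, these two numbers are nonzero with opposite signs, and $o_i+o_i'\le b-h$. The boxes $R_s$ therefore have disjoint interiors.

In every coordinate, $o_i/b\le\min\{o_i,b-h\}/(b-h)$. In a coordinate with $|s_i|\ge h$, the left side equals $(b-h)/b$ times the right side. Thus
$$\frac{\#O_s}{b^d}\le\frac{b-h}{b}\cdot\frac{\operatorname{vol}R_s}{(b-h)^d},$$
and summing over $s$ proves (4). The choice $h=g$ gives the first bound.

Now let $D>B+\delta$, so that $b=B$ and $g=\delta\ge1$. If $\#\mathcal S=1$, the second bound follows from the first. Otherwise, every $s\in\mathcal S$ satisfies $b>|s|\ge D-(b-1)\ge g+2$. Hence $b\ge4$, and (4) applies with $h=g+1$. This improves the first bound by $b^{d-1}\ge4^{d-1}\ge2^d-1\ge\#\mathcal S-1$. ∎

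For $\phi$ on $Q_b$, set $\phi=+\infty$ outside $Q_b$, and define
$$E(\mathcal S)=\{q\in Q_b:\phi(q)<\phi(q-s)\text{ for all }s\in\mathcal S\}.$$
If $\phi$ is symmetric, Claim A.1 gives
$$\#E(\mathcal S)\ge b^d-\tfrac12\sum_{s\in\mathcal S}(\#O_s+e_s).\tag{5}$$
Note that $b^d-\frac12b^{d-1}(b-g)=\mu$.

**Claim A.3 (Weights give dominance).** *Let $\phi:Q_b\to\{0,\dots,k\}$, and let $G\in\mathbb R^{Q_b\times M}$ have operator norm at most $1$. Suppose that, for some $\kappa>0$, we have $\|Gc\|_{E(\mathcal S)}\ge\kappa\|c\|$ for all $c$ and all neighbor sets $\mathcal S$. Set $\varepsilon=\kappa2^{-1-d/2}$. Then $\Psi=\operatorname{diag}(\varepsilon^{\phi})G$ is $H$-dominant with $H=\varepsilon^{-k}/\kappa$.*

*Proof.* Since $\kappa\le1$, we have $\varepsilon<1$ and $\|\Psi c\|\le\|c\|$. Shifts with $|s|\ge b$ contribute nothing on $Q_b$, so it suffices to prove (2) for neighbor sets. Let $R=\Psi c-\sum_sT_s\Psi c_s$. For $q\in E(\mathcal S)$,
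$$(Gc)(q)=\varepsilon^{-\phi(q)}R(q)+\sum_{s\in\mathcal S:\ q\in O_s}\varepsilon^{\phi(q-s)-\phi(q)}(Gc_s)(q-s).$$
Every exponent in the sum is at least $1$. The sets $O_s$ are disjoint, and there are at most $2^d$ of them. Taking norms on $E(\mathcal S)$ gives
$$\kappa\|c\|\le\varepsilon^{-k}\|R\|_{Q_b}+\varepsilon2^{d/2}\max_s\|c_s\|,$$
which is (2). The case $\mathcal S=\emptyset$ shows that $\Psi$ has rank $M$. ∎

## Appendix B. The lower bound

*Proof of Theorem 2.2.* Let $v=(1,0,\dots,0)$. For an integer $k\ge1$, define
$$\Lambda=\begin{cases}\{0\},&D\ge B+\delta,\\ \{jDv:0\le j<k\},&B\le D<B+\delta,\\ D\cdot\{0,\dots,k-1\}^d,&D<B,\end{cases}$$
and $\Lambda'=\Lambda+\delta v$. Both sets are $D$-separated. Since $D\ge2\delta$, the distance between them is at least $\delta$.

In the three cases, the windows $Q+\tau$ with $\tau\in\Lambda\cup\Lambda'$ cover at most
$$B^{d-1}(B+\delta),\qquad B^{d-1}(kD+B+\delta),\qquad(kD+B+\delta)^d$$
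pixels, respectively. Each of these numbers is $(2\mu+o(1))\#\Lambda$ as $k\to\infty$. Fix $k$ so large that it is less than $2M\#\Lambda$. By dimension counting, there are $f_\tau\in T_\tau\mathcal V$, not all zero, with
$$\sum_{\tau\in\Lambda}f_\tau=\sum_{\tau\in\Lambda'}f_\tau.$$

Discard the zero terms, and exchange the two sides if needed so that the left side has a term. Scale the identity so that every term has norm at least $a$. Repeat it along a fixed, sufficiently sparse lattice in $\Omega_L$. This gives configurations $\mathcal X,\mathcal X'$ with the same clean image, the first having at least $AL^d$ objects. No target cube of one meets a target cube of the other.

The reported set has the same law under both configurations. Any point that is true for $\mathcal X$ is false for $\mathcal X'$, which gives the first inequality. Whenever the reported set is nonempty, its two fractions of false points sum to at least one. The power is at most the probability of this event, which gives the second inequality. ∎

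When $D\ge B+\delta$, the identity has one term on each side, so its copies can be placed at any $D$-separated set of points away from the boundary.

## Appendix C. Error control and power

*Proof of Theorem 2.3(a).* The padded window has at most $(3B)^d$ pixels. The norm of the noise on it is a $\sigma$-Lipschitz function of a standard Gaussian vector, with mean at most $\sigma(3B)^{d/2}$. By Gaussian concentration and a union bound over at most $L^d$ positions, with probability at least $1-\alpha$ we have $\|z\|_{Q_b^++t}\le\zeta$ for every $t$ in step 1. We work on this event, and write $x_i=T_{\tau_i}\Psi c_i$.

*Every center is a candidate.* Since $D\ge b+n-1$, the window $Q_b^++\tau_i$ meets the support of no other object. Hence $r(\tau_i)\le\zeta$. Also, $T_{\tau_i}\Psi(c(\tau_i)-c_i)$ is an orthogonal projection of the noise on this window, so its norm is at most $\zeta$. By (2) with $\mathcal S=\emptyset$,
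$$\|c(\tau_i)-c_i\|\le H\zeta.\tag{6}$$
As $\|c_i\|\ge\|x_i\|>9H\zeta$, we get $\|c(\tau_i)\|>8H\zeta$.

We now prove the following statement by induction on the number of iterations: the reported points lie within distance $(n-1)/2$ of distinct centers. Call these centers *found*, and the others *remaining*. The statement has two consequences. First, every position within distance $b-1$ of a found center has been erased. Second, no remaining center has been erased, because its distance from each reported point is at least
$$D-(n-1)/2\ge b+(n-1)/2.$$

*The next choice is near a remaining center.* Let $t$ be chosen in step 3. By the first consequence, the found objects vanish on $Q_b+t$. Suppose that $|t-\tau_j|\ge n$ for all remaining centers. By the second consequence, the choice of $t$, and (6), each of them satisfies $\|c_j\|\le\|c(t)\|+H\zeta$. Moreover,
$$\|T_t\Psi c(t)-x\|_{Q_b+t}\le r(t)+\zeta\le2\zeta.$$
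Applying (2) to the shifts $\tau_j-t$ of the remaining centers gives
$$\|c(t)\|\le\tfrac12\big(\|c(t)\|+H\zeta\big)+2H\zeta.$$
Thus $\|c(t)\|\le5H\zeta$, although $t$ is a candidate. This contradiction shows that some remaining center $\tau_i$ belongs to $\mathcal N$. It also shows that no unerased candidate exists once all centers are found.

*The set $\mathcal N$ has diameter at most $n-1$.* For $u\in\mathcal N$, put $f_u=T_u\Psi c(u)$. Both $f_u$ and $f_t$ are supported in $(Q_b^++u)\cap(Q_b^++t)$, and on this set both are within $\zeta$ of $y$. Hence $\|f_u-f_t\|\le2\zeta$, and so $\|f_u-f_{u'}\|\le4\zeta$ for all $u,u'\in\mathcal N$. Suppose that $|u-u'|\ge n$, with $\|c(u)\|\ge\|c(u')\|$. Then (2) gives
$$\|c(u)\|\le\tfrac12\|c(u)\|+4H\zeta,$$
contradicting $\|c(u)\|>8H\zeta$.

It follows that $|\hat\tau-\tau_i|\le(n-1)/2$, which completes the induction. The algorithm cannot stop while a center remains, and it stops when none remains. Since $(n-1)/2<\delta/2$ and the target cubes are disjoint, the assertion follows. ∎

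*Proof of Theorem 2.3(b).* Number the pixels of $Q_b$ by $j(q)=\sum_iq_ib^{i-1}$. Then $j(q^*)=b^d-1-j(q)$, so
$$\phi_0(q)=\min\{j(q),j(q^*)\}$$
is strictly symmetric. Let $G$ be the Vandermonde matrix with rows $(1,j(q),\dots,j(q)^{M-1})$, scaled to have norm one. Any $M$ of its rows are linearly independent.

Apply (5) to $\phi_0$, for which $e_s\le1$, and use Claim A.2. In general we get $\#E(\mathcal S)\ge\mu-2^{d-1}$. If $D>B+\delta$, we get $\#E(\mathcal S)\ge\mu-\frac12$. Since $M$ and $\#E(\mathcal S)$ are integers, either alternative in (3) implies $\#E(\mathcal S)\ge M$. There are finitely many neighbor sets, so the hypothesis of Claim A.3 holds with some $\kappa>0$. ∎

*Proof of Theorem 2.3(c).* Let $k=\lceil2^{d+3}/\eta\rceil$. Choose a symmetric $\phi$ by giving each pair $\{q,q^*\}$ an independent uniform value in $\{1,\dots,k\}$. For $s\ne0$ we have $\mathbb E\,e_s\le1+b^d/k$, and changing one value changes $e_s$ by at most $4$. The bounded differences inequality [11] gives
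$$\mathbb P\big[e_s>1+2b^d/k\big]\le\exp\big(-b^d/(8k^2)\big).$$
There are fewer than $(2b)^d$ shifts with $|s|<b$. For large $b$, we may therefore fix $\phi$ with $e_s\le1+2b^d/k$ for all $s\ne0$. By (5), Claim A.2 and $\mu\ge b^d/2$, every neighbor set then satisfies
$$\#E(\mathcal S)\ge\mu-2^{d-1}-2^db^d/k\ge(1-\eta/2)\mu$$
for large $b$. Consequently,
$$\sqrt{\#E(\mathcal S)}-\sqrt M\ge\eta\sqrt\mu/4\ge\eta b^{d/2}/6.$$

We use the following fact [12, Theorem II.13]. For $p\ge M$, all singular values of a $p\times M$ standard Gaussian matrix lie in $[\sqrt p-\sqrt M-u,\ \sqrt p+\sqrt M+u]$ with probability at least $1-2e^{-u^2/2}$.

Let $\Gamma\in\mathbb R^{Q_b\times M}$ be standard Gaussian, and let $u=\eta b^{d/2}/12$. Apply the fact to the rows in each $E(\mathcal S)$, including $E(\emptyset)=Q_b$. There are at most $(2b)^{d2^d}$ neighbor sets, so for $b\ge B_0(d,\eta)$ all these events hold together with positive probability. Then $G=\Gamma/(3b^{d/2})$ satisfies the hypothesis of Claim A.3 with $\kappa=\eta/36$. Both $k$ and $\kappa$ depend only on $d$ and $\eta$. ∎

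## Appendix D. Almost every basis

*Proof of Theorem 2.4.* Call two finite $D$-separated sets $\Lambda,\Lambda'\subset\mathbb Z^d$ a *distant pair* if $|\tau-\tau'|\ge n$ for all $\tau\in\Lambda$ and $\tau'\in\Lambda'$.

For the basis of Theorem 2.3(b) and any distant pair, the functions $T_\tau\psi_j$, with $\tau\in\Lambda\cup\Lambda'$ and $j\le M$, are linearly independent. Indeed, suppose that $\sum_\tau T_\tau\Psi c_\tau=0$. Choose $\tau$ with the largest $\|c_\tau\|$, say $\tau\in\Lambda$. The other terms from $\Lambda$ vanish on $Q_b+\tau$, so (2) with $\mathcal S=\Lambda'-\tau$ gives $\|c_\tau\|\le\frac12\|c_\tau\|$. Thus all coefficients vanish.

The Gram determinant of these functions is therefore a nonzero polynomial in the entries of $\Psi\in\mathbb R^{Q\times M}$. There are countably many distant pairs, so for almost every $\Psi$ independence holds for all of them. Fix such a $\Psi$, and consider two configurations with the same clean image and with center sets $\Lambda,\Lambda'$.

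Suppose that $n=1$. Subtract the two representations, merging the terms at common centers. The pair $(\Lambda,\Lambda'\setminus\Lambda)$ is distant, so every resulting term vanishes. Since objects are nonzero, $\Lambda=\Lambda'$. The image thus determines the centers, and we report them.

Suppose that $n>1$. Then $b=B$, $n\le B$ and $D\ge B+n$. Call $\tau\in\Lambda$ and $\tau'\in\Lambda'$ *partners* if $|\tau-\tau'|<n$. Every other center of either configuration is then at distance at least $D-(n-1)>B$ from both. So partners are unique, and no other object meets $(Q+\tau)\cup(Q+\tau')$. The objects at $\tau$ and $\tau'$ are therefore equal as functions. After cancelling all partners, the remaining centers form a distant pair, and by independence there are none.

The image thus determines its objects as functions. For each object $f$, the set $\{t\in\mathbb Z^d:f\in T_t\mathcal V\}$ contains the true center. It has diameter at most $n-1$, by independence for distant pairs of single points. The midpoint of its bounding box lies in the target cube, and we report it. ∎

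## Appendix E. Bases with the localization property

Number the objects by decreasing norm, as in the proofs of [3]. On the grid, the localization property of [3] asks, for each $i$, for a pixel $q_i\in C(\tau_i,\delta)$ such that
$$S^x(q_i)-S^x(t)\ge\rho\|x_i\|^2\quad\text{for all pixels }t\notin\bigcup_{j<i}C(\tau_j,2B)\cup\bigcup_{j\ge i}C(\tau_j,\delta).\tag{7}$$

**Claim E.1.** *Let $\delta\le2B$. A basis is $\delta$-localizing if and only if (7) holds, with a common $\rho>0$, for all $D_\delta$-separated configurations.*

*Proof.* A window placed in $C(\tau_i,\delta)$ meets no object other than $x_i$. Hence
$$S^x(q)\le\|x_i\|^2=S^x(\tau_i)\qquad\text{for pixels }q\in C(\tau_i,\delta).\tag{8}$$
A pixel $t$ as in (7) lies outside all target cubes, and $|\tau_j-t|<B$ implies $j\ge i$. So Definition 2.5 gives (7) with $q_i=\tau_i$.

Conversely, let $t$ lie outside the target cubes. Delete the objects with $|\tau_j-t|\ge B$, which does not change $S^x(t)$. If none remains, then $S^x(t)=0$. Otherwise, apply (7) with $i=1$ and use (8). ∎

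*Proof of Theorem 2.6.* Let $s=(\lceil\delta/2\rceil,0,\dots,0)$. The set $Q\cup(Q+s)$ has $2\nu$ pixels. If $M>\nu$, there is therefore a nonzero $f\in\mathcal V\cap T_s\mathcal V$. For the single object $f$ centered at $0$, we have $S^x(s)=\|f\|^2$, although $s$ is outside the target cube. This proves the first assertion.

Now let $M\le\min\{\nu,\beta^d\}$ and $D=D_\delta$. Note that $\beta=\lfloor(D-1)/2\rfloor$ and $\beta+1=\lceil D/2\rceil$.

*The basis.* For $1\le l\le B$ with the parity of $B$, let $K_l$ be the cube of side $l$ concentric with $Q$. If $\beta\ge B$, put $m=B$. Otherwise, let $m$ be the element of $\{\beta,\beta+1\}$ with the parity of $B$. In both cases $m\le B$ and $M\le m^d$.

Take $\phi_0$ and $G$ from the proof of Theorem 2.3(b), with $b=B$, and define
$$\phi(q)=\operatorname{dist}_\infty(q,K_m)+\frac{\phi_0(q)}{10B^d},\qquad\Psi=\operatorname{diag}(\varepsilon^\phi)G.$$
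The second term of $\phi$ lies in $[0,1/10]$, so $\phi$ is strictly symmetric. Set $\phi=+\infty$ outside $Q$. We show that $\Psi$ is $\delta$-localizing for all small $\varepsilon>0$. Below, $\kappa$ and $\gamma$ are positive constants independent of $\varepsilon$, chosen so that $\|Gc\|_E\ge\kappa\|c\|$ whenever $\#E\ge M$, and so that distinct values of $\phi$ differ by at least $\gamma$.

*Distant shifts interfere little.* Restricting to $K_m$ gives
$$\kappa\varepsilon^{1/10}\|c\|\le\|\Psi c\|\le\|c\|.$$
Since $K_m$ has diameter $m-1$, we have $\phi(q)+\phi(q-s)\ge|s|-m+1$ for all $q$ and $s$. Thus $|\langle\Psi c,T_s\Psi c'\rangle|\le\varepsilon^{|s|-m+1}\|c\|\|c'\|$, and
$$\|\Pi_0\Pi_s\|\le\kappa^{-2}\varepsilon^{|s|-m+4/5}.\tag{9}$$

*Every shift loses energy.* Let $s\ne0$. Suppose that $m\le l\le B$, that $l$ has the parity of $B$, and that
$$M\le\tfrac12l^{d-1}\big(l+\min\{|s|,l\}\big).\tag{10}$$
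We claim that, whenever $\varepsilon^\gamma\le\kappa/2$,
$$\|\Pi_0\Pi_s\|\le1-\tfrac18\kappa^2\varepsilon^{l-m+1/5}.\tag{11}$$

Let $E=\{q\in K_l:\phi(q)<\phi(q-s)\}$. On $K_l$ we have $\phi\le(l-m)/2+1/10$, and outside $K_l$ we have $\phi\ge(l-m)/2+1$. So $E$ contains $K_l\setminus(K_l+s)$. The overlap $K_l\cap(K_l+s)$ has at most $l^{d-1}(l-\min\{|s|,l\})$ pixels. By Claim A.1 and (10), $\#E\ge M-\frac12$, and hence $\#E\ge M$.

Let $f=\Psi c$ and $f'=T_s\Psi c'$ be unit vectors. Condition (10) is unchanged by $s\mapsto-s$, so we may assume that $\|c\|\ge\|c'\|$. Factoring out $\varepsilon^{\phi(q)}$ on $E$, and using $\|c\|\ge1$, gives
$$\|f-f'\|\ge\varepsilon^{(l-m)/2+1/10}\big(\kappa\|c\|-\varepsilon^\gamma\|c'\|\big)\ge\tfrac12\kappa\,\varepsilon^{(l-m)/2+1/10}.$$
Since $\langle f,f'\rangle=1-\frac12\|f-f'\|^2$, this proves (11).

*Combining the bounds.* Translate the pixel $t$ of Definition 2.5 to the origin. Let $s_1,\dots,s_J$ be the centers with $|s_j|<B$, ordered by increasing $|s_j|$. We may assume that $J\ge1$. Then $J\le2^d$, $|s_1|\ge\lceil\delta/2\rceil$, and
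$$\sqrt{S^x(0)}\le\Big(\sum_{j=1}^J\|\Pi_0\Pi_{s_j}\|\Big)\max_{j\le J}\|x_j\|.$$
There are finitely many such sets of centers. It therefore suffices to show, for each set, that the sum is less than $1$ for all small $\varepsilon$.

If $J=1$, then (10) holds with $l=B$ because $M\le\nu$, and (11) applies.

If $J\ge2$, then $|s_1|+|s_2|\ge D$, so $B>|s_2|\ge\beta+1$. In particular, $\beta\le m\le|s_2|$. Let $l$ be the largest integer not exceeding $|s_2|$ with the parity of $B$. Then $\beta\le m\le l\le B$ and $l+|s_1|\ge D-1\ge2\beta$. For $s=s_1$, the right side of (10) is thus at least $\beta^d\ge M$. Use (11) for $s_1$, and use (9) for the other centers, which satisfy $|s_j|\ge l$. We obtain
$$\sum_{j=1}^J\|\Pi_0\Pi_{s_j}\|\le1-\tfrac18\kappa^2\varepsilon^{l-m+1/5}+2^d\kappa^{-2}\varepsilon^{l-m+4/5},$$
which is less than $1$ for small $\varepsilon$.

Finally, let $d=1$. Since $\lfloor3\delta/2\rfloor\ge\lceil\delta/2\rceil$, we have $\beta\ge\lfloor\nu\rfloor$. A $\delta$-localizing basis therefore exists exactly when $\lceil\delta/2\rceil\ge2M-B$, that is, when $\delta\ge4M-2B-1$. ∎

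## Appendix F. Scores that are sums of squares

*Proof of Theorem 2.7.* Let $Ff=(\langle f,\lambda_j\rangle)_{j\le p}$. The hypothesis, applied to single objects, shows that $F$ is injective on $\mathcal V$. Choose the basis $\Psi$ of $\mathcal V$ so that $F\Psi$ is an isometry. Since $D\ge B$, the score at the center of an object $T_\tau\Psi c$ is then $\|c\|^2$.

Put $F'=(F\Psi)^\top F$. Its rows $\varphi_1,\dots,\varphi_M$ are supported in $Q$. Also $F'\Psi=I$, and $\|F'f\|\le\|Ff\|$ for all $f$. We estimate the Frobenius norms of the matrices $A_s=F'T_s\Psi$ in two ways.

The lower estimate is an argument of Welch type [13]. Integrate over the frequency torus, normalized to have measure one. Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_{s\in\mathbb Z^d}\|A_s\|_{\mathrm{Fr}}^2=\int\Big(\sum_j|\hat\varphi_j|^2\Big)\Big(\sum_j|\hat\psi_j|^2\Big)\ge\Big|\int\sum_j\overline{\hat\varphi_j}\,\hat\psi_j\Big|^2=M^2.\tag{12}$$

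For the upper estimate, fix an integer vector $u\in(-D/2,D/2]^d$, and let
$$\mathcal S_u=\{s\in u+D\mathbb Z^d:|s|<B\}.$$
At each $s\in\mathcal S_u$, place the object $\pm T_s\Psi c_s$, where $c_s$ is a unit vector with $\|A_sc_s\|=\|A_s\|$. The score is $1$ at every center, so it is at most $1$ at the origin. Hence $\|\sum_s\pm A_sc_s\|^2\le1$ for every choice of signs. Averaging over the signs gives
$$\sum_{s\in\mathcal S_u}\|A_s\|^2\le1.$$

The matrix $A_s$ factors through the restriction to $Q\cap(Q+s)$. It therefore vanishes if $|s|\ge B$. For $s\in\mathcal S_u$, its rank is at most $\prod_i(B-|s_i|)\le\prod_i(B-|u_i|)$. The last product is nonnegative for every $u$, since $D\le2B$. Summing over $u$,
$$\sum_{s\in\mathbb Z^d}\|A_s\|_{\mathrm{Fr}}^2\le\Big(\sum_{-D/2<j\le D/2}(B-|j|)\Big)^d=\big(BD-\lfloor D^2/4\rfloor\big)^d.$$
Together with (12), this proves the bound.

For a $\delta$-localizing basis, let the filters be an orthonormal basis of $\mathcal V$. The hypothesis of the theorem then holds by Definition 2.5 and (8). ∎
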